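# Whom to Audit? Exactly Efficient Energy Sharing on Constrained Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers who share energy over a congested network can move their own prices. An established remedy regulates every price using the prosumer's marginal disutility, and its efficiency guarantee is asymptotic. This paper first shows that the regulated game can have a continuum of equilibria with an unintended dispatch. Regulation is then replaced by random audits, each of which reads one marginal disutility after dispatch and may trigger a limited fine. Readings are assumed exact, and prosumers are risk neutral, with differentiable strongly convex disutilities and no capacity limits. On every DC network with two or more prosumers, the original scalar bids then have a unique pure equilibrium, which is socially optimal, individually rational and free of subsidy. If prosumers can bid their true curves, doing so is a dominant strategy. Given a positive lower bound on curvature and an upper bound on bid slopes, the expected number of audits is $O(\sum_n 1/m_n)$, where $m_n$ counts the prosumers at occupied bus $n$. Two lower bounds are proved for affine curve bids, limited fines and no audit rewards. Under nodal pricing, the proposed number of audits is exactly the worst-case minimum on every network. If all lines are limited and every $m_n\ge2$, it is of optimal order among all truthful, efficient, individually rational and subsidy-free mechanisms.

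## Nomenclature

*A. Indices and Sets*

- $i,l,n$: Indices of prosumers, lines, and buses or zones.
- $Q$, $\mathcal N(q)$: Set of deliverable transactions, and its normal cone at $q$.
- $S$: Set containing the lines that can be congested.
- $\Lambda$: Subspace containing all clearing price vectors.

*B. Parameters*

- $I$, $D_i$: Number of prosumers, and required load reduction.
- $\pi_{il}$, $F_l$: Distribution factor and flow limit.
- $\mu$, $M$: Lower bound on curvature and upper bound on bid slopes.
- $h_i$, $\alpha_i$: Leverage and audit probability of prosumer $i$.
- $\delta$: Largest amount by which a fine may exceed the gain from sharing.

*C. Decision Variables*

- $b_i$, $\beta_i(\cdot)$: Scalar bid and bid curve.
- $q_i$, $\lambda_i$, $\phi_i$: Energy bought, sharing price and fine.

## I. Introduction

Distributed generation lets a customer buy energy in one hour and sell it in the next. A sharing market for such prosumers should respect line limits, leave nobody worse off, run without subsidy and have a predictable, efficient outcome. Congestion makes these goals hard to combine, because it splits the market into small parts in which a single bid moves the price. Earlier work falls into three groups.

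**Supply-Demand Function based Sharing.** Chen, Mei, Wei, Low, Wierman and Liu [1] let each prosumer bid the intercept of a linear function, and regulate each price using that prosumer's marginal disutility. Their main result, [1, Proposition 3], states that the regulated game has a unique equilibrium, whose dispatch solves a penalized planning problem. The average loss at that dispatch vanishes in large markets [1, Proposition 6]. The later article [2] also uses price regulation to obtain a near-optimal equilibrium. Without network constraints, a relative loss of $O(1/I)$ is proved in [3]. Efficiency bounds for supply function bidding by generators on networks are given in [4].

**Implementation without Cost Information.** Larger messages and other payment rules can make a Nash equilibrium efficient [5], [6]. Prosumers must then anticipate one another's messages. When costs are private, efficiency, voluntary participation and the absence of subsidy are in general incompatible [7]. The smallest worst-case deficit of efficient dominant-strategy trade is studied in [8].

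**Verification based Mechanisms.** Random audits with bounded penalties are a classical tool of regulation and taxation [9], [10], and the idea is borrowed from there. Probabilistic verification with large penalties implements very general rules [11]. The number of agents that must be verified has been studied for social choice without money [12] and for self-reported scores [13]. Here the question arises in a two-sided market, where limited fines, the platform's budget and the network interact.

This paper strengthens the main result of [1], using the same kind of cost information. Its contributions are as follows.

1) **A unique and exactly optimal equilibrium.** The uniqueness statement of [1] fails on a four-bus line (Proposition 1). A new settlement keeps the bids and the clearing rule of [1]. For risk-neutral prosumers with differentiable strongly convex disutilities, it has a unique pure equilibrium, which is socially optimal for every $I\ge2$ on every DC network. If true curves are admissible bids, they are dominant, and all coarse correlated and Bayes–Nash equilibria with finite expected payoffs are optimal (Proposition 2).

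2) **Few readings of private information.** The rule of [1] needs all $I$ marginal disutilities. For a fixed ratio $M/\mu$, the new rule reads $O(1+|S|)$ of them, and also $O(\sum_n1/m_n)$ in expectation (Proposition 4). There is no saving when every line can be congested and every bus has one prosumer, although the first contribution still applies.

3) **Matching lower bounds.** These concern affine curve bids, limited fines and no audit rewards. Under nodal pricing the number of audits cannot be reduced on any network (Proposition 5). On zonal networks with at least two prosumers per zone, other efficient, individually rational and subsidy-free mechanisms save at most a factor depending on $M/\mu$. For $M=\mu$ this factor tends to one as the zones grow (Proposition 6).

Section II gives the model, and Section III examines the existing regulation. Section IV presents the new mechanism, whose properties are derived in Section V. Examples and conclusions follow in Sections VI and VII.

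## II. Game Model of Energy Sharing

### A. Energy Prosumers

There are $I\ge2$ prosumers on a connected DC network, and a bus may host several of them. Prosumer $i$ buys $q_i$, which is negative for a seller, and covers the remaining $D_i-q_i$ at disutility $f_i(D_i-q_i)$. Its benefit from buying $x$ and its marginal disutility are
$$u_i(x)=f_i(D_i)-f_i(D_i-x),\qquad v_i(x)=u_i'(x).$$

**Assumption 1.** Prosumers are risk neutral. Each $f_i:\mathbb R\to\mathbb R$ is differentiable and strongly convex. The platform knows a number $\mu\ge0$ such that $v_i(x)-v_i(y)\ge\mu(y-x)$ for all $i$ and $x<y$.

This assumption holds throughout. The choice $\mu=0$ is always valid and requires no knowledge. In [1], the optimal use of a prosumer's resources gives $f_i(p)=\bar c_ip^2$, so any $0\le\mu\le2\min_i\bar c_i$ is valid.

Write $\pi_l=(\pi_{il})_i$ and let $F_l\in(0,\infty]$. A line is *limited* if $F_l<\infty$. The deliverable transactions form the set
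$$Q=\{q\in\mathbb R^I:\ \mathbf 1^\top q=0,\ |\pi_l^\top q|\le F_l\ \ \forall l\}.$$
Its normal cone is $\mathcal N(q)=\{\lambda:\lambda^\top(q'-q)\le0\ \ \forall q'\in Q\}$. It consists of the vectors
$$\lambda=\nu\mathbf 1+\sum\nolimits_l\nu_l\pi_l,\tag{1}$$
where $\nu_l\ge0$ at an upper limit, $\nu_l\le0$ at a lower limit, and $\nu_l=0$ on an uncongested line.

**Definition 1.** The *social optimum* $\bar q$ is the unique maximizer of $\sum_iu_i(q_i)$ over $Q$. The *locational marginal prices* are $\bar\lambda_i=v_i(\bar q_i)$.

Thus $q\in Q$ equals $\bar q$ if and only if $(v_i(q_i))_i\in\mathcal N(q)$.

### B. Supply-Demand Functions and Market Clearing

A bid is a declared marginal disutility $\beta_i:\mathbb R\to\mathbb R$. Its difference quotients must be at least $-M$ and bounded above by some negative number. Two formats are considered.

- *Scalar bidding*, as in [1]: $\beta_i(x)=(b_i-x)/a$ with $b_i\in\mathbb R$ and a fixed $a>0$. Here $M=1/a$.
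- *Curve bidding*: prosumer $i$ chooses from a set of bids that contains $v_i$. For quadratic disutilities with $2\bar c_i\le M$, a slope and an intercept suffice.

The platform clears the market by
$$q=\arg\max_{q'\in Q}\sum\nolimits_i\int_0^{q_i'}\beta_i(x)\,dx,\qquad\lambda_i=\beta_i(q_i).\tag{2}$$
The solution is unique and is characterized by $\lambda\in\mathcal N(q)$. Under scalar bidding the objective is a constant minus $\frac a2\sum_i\lambda_i^2$, so (2) is the clearing problem of [1]. The payoff before any fine is $\Pi_i=u_i(q_i)-\lambda_iq_i$, and acting alone gives zero. Since own production has been eliminated, a generalized Nash equilibrium in the sense of [1] is a pure Nash equilibrium in the bids.

### C. Price Impact of a Prosumer

Let $S$ contain every line that is congested at some admissible bid profile. The set of limited lines always qualifies, and a smaller set may qualify when bids are restricted. Define
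$$\Lambda=\operatorname{span}\{\mathbf 1,\ \pi_l:l\in S\},\qquad h_i=\max\{z_i^2:z\in\Lambda,\ \|z\|=1\}.$$
The number $h_i$ is the $i$th diagonal entry of the orthogonal projector onto $\Lambda$, known in regression as a leverage [14]. Hence $1/I\le h_i\le1$ and $\sum_ih_i=\dim\Lambda\le1+|S|$.

**Lemma 1.** If only prosumer $i$ changes its bid, the resulting changes satisfy
$$\Delta q_i\,\Delta\lambda_i\ge0,\qquad(1-h_i)|\Delta\lambda_i|\le Mh_i|\Delta q_i|.$$

Appendix A gives the proof. For scalar bids, the first inequality also follows from [1, Appendix B].

## III. Equilibrium of the Regulated Sharing Game

Under the regulation of [1], bids are scalar and prosumer $i$ pays
$$\max\{\lambda_iq_i,\ P_i(q_i)q_i\},\qquad P_i(x)=v_i(x)-\frac{x}{a(I-1)}.\tag{3}$$
According to [1, Proposition 3], the equilibrium is unique and its dispatch solves
$$\max_{q\in Q}\ \sum\nolimits_i\Big[u_i(q_i)-\frac{q_i^2}{2a(I-1)}\Big].\tag{4}$$

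**Proposition 1.** Take a path of four buses with one prosumer each and line limits $6,3,6$. Let $a=1$, $f_i(p)=p^2/2$ and $D=(11,-5,5,-11)$. For every $s\in[2,3]$, the profile $b=(9,\,s-3,\,3-s,\,-9)$ is an equilibrium under (3). Its dispatch $(6,-3,3,-6)$ does not solve (4).

The proof is in Appendix B. Congestion fixes the quantities of prosumers 2 and 3, and regulation fixes their payments. Neither has a reason to correct its bid, although their bids together send too much power through the middle line. The settlement below makes every such discrepancy strictly costly.

## IV. Improved Sharing Mechanism

Fix any $\delta>0$, however small. The market runs in three steps.

**Step 1:** The platform announces the audit probabilities
$$\alpha_i=r_i^2,\qquad r_i=\frac{Mh_i}{Mh_i+\mu(1-h_i)}\in(0,1].\tag{5}$$

**Step 2:** Prosumers bid, the market is cleared by (2), and prosumer $i$ pays $\lambda_iq_i$.

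**Step 3:** After dispatch, prosumer $i$ is audited with probability $\alpha_i$. The audit reads the single number $v_i(q_i)$ exactly. With $d_i=v_i(q_i)-\lambda_i$ and $g_i=\max\{d_iq_i,0\}$, an audited prosumer pays the fine
$$\phi_i=\min\Big\{\frac{g_i}{r_i},\ g_i+\frac\mu2q_i^2\Big\}+\delta\min\{1,|d_i|\}.\tag{6}$$

The reading $v_i(q_i)$ is the one that (3) requires from everybody. When $r_i=1$, the first term of (6) reproduces (3) without the allowance $x/(a(I-1))$. When $r_i<1$, that term is scaled up to compensate for rare audits, and is capped at a gain that the prosumer is known to have.

The expected payoff is $\Gamma_i=\Pi_i-\alpha_i\phi_i$. Given the other bids, call a bid of prosumer $i$ *consistent* if it leads to $d_i=0$.

**Lemma 2.** In either format and for any $\beta_{-i}$, a consistent bid $\beta_i^*$ exists. For every such bid and every admissible $\beta_i$,
$$\Gamma_i(\beta_i^*,\beta_{-i})-\Gamma_i(\beta)\ \ge\ \alpha_i\delta\min\{1,|d_i(\beta)|\}.\tag{7}$$

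This leads to the main result.

**Proposition 2.** Under Assumption 1, the following hold on every network and for every $I\ge2$.

(a) With scalar bidding there is exactly one pure equilibrium, namely $b^*=\bar q+a\bar\lambda$. Its outcome is $(\bar q,\bar\lambda)$, and no fine is paid.

(b) With curve bidding, $\beta_i=v_i$ is a dominant strategy. In every coarse correlated equilibrium with finite expected payoffs, the outcome is $(\bar q,\bar\lambda)$ and no fine is paid, with probability one. The same holds in every Bayes–Nash equilibrium with finite expected payoffs, for any prior over disutilities that satisfy Assumption 1 and whose true curves are admissible.

Both statements are proved in Appendix C. A coarse correlated equilibrium is a distribution of bid profiles from which nobody gains by switching to a fixed bid, so part (b) includes pure and mixed equilibria. The penalty term in (4) has disappeared, and the bounded-degree assumption of [1] is not needed.

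## V. Properties of the Improved Sharing Mechanism

### A. Individual Rationality and Sharing Price

**Proposition 3.** A consistent bid yields $\Gamma_i\ge\mu q_i^2/2\ge0$, whatever the others bid. At every bid profile the platform's revenue is nonnegative, and
$$\phi_i\le\max\{\Pi_i,0\}+\delta.\tag{8}$$
In the equilibria of Proposition 2, revenue equals the congestion rent, and so is zero without congestion.

See Appendix D. By (8), a fine takes at most the gain from sharing plus $\delta$. Such a limit is what makes the number of audits a meaningful question, since unlimited fines can offset arbitrarily rare audits.

### B. Number of Audits

**Proposition 4.** Let $\mu>0$ and $\kappa=\max\{1,M/\mu\}$, and let $m_n$ count the prosumers at occupied bus $n$. The expected number of audits $N=\sum_ir_i^2$ satisfies
$$N\le\kappa(1+|S|),\qquad N\le\kappa^2\sum\nolimits_ih_i^2\le\kappa^2\sum\nolimits_n\frac1{m_n}.$$
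The lottery can be run so that at most $\lceil N\rceil$ prosumers are audited.

The proof is also in Appendix D. On a fixed network with fixed $\kappa$, the probability that anyone is audited tends to zero as all the $m_n$ grow.

### C. Necessity of the Audits

In this subsection $0<\mu\le M$ and $S$ is the set of limited lines. True and reported curves range over all affine functions with slope in $[-M,-\mu]$. This is the quadratic model of [1], with $\bar c_i$ and $D_i$ private.

**Definition 2.** An *audited mechanism* assigns to each report profile, measurably, a dispatch in $Q$, base payments and audit probabilities $\alpha_i$. An audit may reveal the entire curve. The only other transfer is a fine on an audited prosumer. It is zero for a true report and obeys (8) for a fixed finite $\delta$, where $\Pi_i$ is the payoff after the base payment. The mechanism is *truthful* if true reports are dominant in expectation. Its *audit load* is the supremum of $\sum_i\alpha_i$ over report profiles.

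Audit probabilities may thus depend on all reports, but passing an audit earns no reward. The mechanism of Section IV is truthful and has audit load $\sum_ir_i^2$.

**Proposition 5.** On every network, a truthful audited mechanism with clearing rule (2) and base payments $\lambda_iq_i$ has audit load at least $\sum_ir_i^2$.

Appendix E contains the proof. The next result allows arbitrary payments. Call a network *zonal* if the prosumers can be partitioned into zones so that $\Lambda$ is the space of vectors constant on each zone. Then $h_i=1/m$ in a zone of $m$ prosumers. There are two main cases.

- If every line is limited, as in [1], the zones are the occupied buses, whatever the topology. Indeed, all flows vanish exactly when every bus has zero net injection.
- If the network is radial, the zones are the occupied components left after deleting the limited lines, for the same reason.

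**Proposition 6.** There are universal constants $\gamma(m)\ge2/27$, $m\ge2$, with $\gamma(m)\to1$ as $m\to\infty$, such that the following holds. Take a zonal network with zone sizes $m_n$. Suppose that a truthful audited mechanism is socially optimal, gives everyone a nonnegative payoff and has nonnegative revenue at every truthful profile. Then its audit load is at least
$$\sum_{n:\,m_n\ge2}\frac{\gamma(m_n)}{m_n}.$$

The proof is in Appendix F. If all $m_n\ge2$, the proposed mechanism is therefore within a factor $13.5\kappa^2$ of the best possible. If $M=\mu$, its load is exactly $\sum_n1/m_n$, which is optimal up to a factor $1+o(1)$ as $\min_nm_n\to\infty$. For zones with one prosumer, only Proposition 5 gives a bound.

## VI. Illustrative Examples

### A. Benchmark Case

For the network of Proposition 1, the optimality conditions give the following outcomes.

| Outcome | Dispatch | Total disutility |
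|---|---|---|
| Equilibria in Proposition 1 | $(6,-3,3,-6)$ | $29$ |
| Solution of (4) | $(6,-3.75,3.75,-6)$ | $26.5625$ |
| Equilibrium in Proposition 2(a) | $(6,-5,5,-6)$ | $25$ |

In the last row the prices are $(5,0,0,-5)$ and the middle line is uncongested. Here every $h_i=1$, so both mechanisms use the same four readings.

### B. Impact of Flow Limits and the Number of Prosumers

The next table evaluates $N$ from (5).

| Network | $I$ | $N$ for $M=\mu$ | $N$ for $M=2\mu$ |
|---|---|---|---|
| No limited line | 100 | 0.01 | 0.039 |
| Radial, five zones of 20 | 100 | 0.25 | 0.907 |
| Ten buses of 100, all lines limited | 1000 | 0.10 | 0.392 |
| One prosumer per bus, all lines limited | 100 | 100 | 100 |

In the first three cases at most one prosumer is audited, whereas (3) needs a reading from all $I$.

## VII. Conclusion

This paper replaces price regulation in a network-constrained sharing market by random audits with limited fines. Under Assumption 1 and with exact readings, the findings are these:

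1) Scalar bidding has a unique pure equilibrium, which is socially optimal at every market size. With curve bidding, the true curve is dominant.

2) Given bounds on curvature and bid slopes, it suffices to audit a prosumer with probability of the order of its squared leverage.

3) Within Definition 2, this audit load is exactly minimal under nodal pricing. It is of minimal order under the conditions of Proposition 6 when every zone has at least two prosumers.

Noisy readings, capacity limits, and the best general mechanism for single-prosumer zones are not treated here.

## Appendix A: Proof of Lemma 1

Each price vector lies in the normal cone at its own dispatch. Adding the two defining inequalities gives $\Delta q^\top\Delta\lambda\ge0$.

For $j\ne i$, both outcomes lie on the same decreasing $M$-Lipschitz curve $\beta_j$, so $\Delta q_j\Delta\lambda_j\le-(\Delta\lambda_j)^2/M$. Therefore
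$$M\Delta q_i\Delta\lambda_i\ge\|\Delta\lambda\|^2-(\Delta\lambda_i)^2\ge0.$$
By (1), $\Delta\lambda\in\Lambda$, and thus $(\Delta\lambda_i)^2\le h_i\|\Delta\lambda\|^2$. Multiplying the display by $h_i$ gives
$$Mh_i\Delta q_i\Delta\lambda_i\ge(1-h_i)(\Delta\lambda_i)^2,$$
which implies the second claim. ∎

## Appendix B: Proof of Proposition 1

The flow constraints are $|q_1|\le6$, $|q_1+q_2|\le3$ and $|q_1+q_2+q_3|\le6$. At $q=(6,-3,3,-6)$ all three upper limits bind, so $\mathcal N(q)$ is the set of nonincreasing vectors. The bids therefore clear at $q$, with $\lambda=b-q=(3,s,-s,-3)$.

Here $P_i(x)=D_i-4x/3$, and $(P_i(q_i))_i=(3,-1,1,-3)\notin\mathcal N(q)$. This vector is the gradient of the objective in (4), so $q$ does not solve (4).

Each prosumer currently pays $P_i(q_i)q_i$. After a deviation leading to quantity $x$, its total cost is at least
$$\tfrac12(D_i-x)^2+P_i(x)x=\tfrac12D_i^2-\tfrac56x^2,$$
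and equality holds at the current profile. Hence no deviation with $|x|\le|q_i|$ is profitable. This settles prosumers 1 and 4.

Prosumer 3 currently has cost $5$, at $(q_3,\lambda_3)=(3,-s)$. It can also reach $(3,s)$, because $(3,s,s,-3)\in\mathcal N(q)$. Comparing a deviation with these two points by Lemma 1 shows that $x>3$ forces $\lambda_3\ge s$, and that $x<-3$ forces $\lambda_3\le-s$. For $|x|>3$ the cost is therefore at least $\frac12(5-x)^2+2|x|\ge8$.

Reversing the path and changing all signs gives the same conclusion for prosumer 2. ∎

## Appendix C: Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* Under curve bidding, $v_i$ is consistent. Under scalar bidding, solve (2) with $v_i$ in place of $\beta_i$. Strong concavity gives a solution $(q,\lambda)$ with $\lambda\in\mathcal N(q)$ and $\lambda_i=v_i(q_i)$. The bid $b_i=q_i+a\lambda_i$ satisfies the same optimality condition, so it is consistent.

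Drop the index $i$. Let $(x^*,\lambda^*)$ be the prosumer's outcome under a consistent bid, and $(x,\lambda)$ its outcome under any bid. Put
$$\Delta=x^*-x,\qquad e=\lambda^*-\lambda,\qquad G=[u(x)-\lambda x]-[u(x^*)-\lambda^*x^*].$$
A consistent bid is never fined, so (7) follows from
$$G\le r^2\min\{g/r,\ g+\mu x^2/2\}.\tag{C.1}$$
Assumption 1 and $\lambda^*=v(x^*)$ give
$$G\le ex-\mu\Delta^2/2.\tag{C.2}$$
If $ex\le0$, then (C.1) holds. Suppose that $ex>0$.

Write $d=[v(x)-v(x^*)]+e$. The bracket has the sign of $\Delta$, and $\Delta\cdot e\ge0$ by Lemma 1. Thus $d$ has the sign of $e$, and
$$|d|\ge\mu|\Delta|+|e|,\qquad g=|d||x|.$$
Lemma 1 and (5) also give $(1-r)|e|\le r\mu|\Delta|$. This has two consequences.

First, $|e|\le r(\mu|\Delta|+|e|)\le r|d|$, so $G\le rg$.

Second,
$$|e|-r^2|d|\le(1-r^2)|e|-r^2\mu|\Delta|\le(1+r)r\mu|\Delta|-r^2\mu|\Delta|=r\mu|\Delta|.$$
Substituting in (C.2),
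$$G\le r^2g+\mu\big(r|\Delta||x|-\Delta^2/2\big)\le r^2\big(g+\mu x^2/2\big).$$
The two bounds prove (C.1). ∎

*Proof of Proposition 2.* If $d_i=0$ for all $i$, then $(v_i(q_i))_i=\lambda\in\mathcal N(q)$. Hence $(q,\lambda)=(\bar q,\bar\lambda)$, and all fines vanish.

(a) Since $\alpha_i\delta>0$, Lemma 2 shows that the best responses are exactly the consistent bids. Any equilibrium therefore has outcome $(\bar q,\bar\lambda)$, which forces $b=\bar q+a\bar\lambda$. Conversely, these bids clear at $(\bar q,\bar\lambda)$ because $\bar\lambda\in\mathcal N(\bar q)$. Each of them is then consistent.

(b) The bid $v_i$ is consistent against every $\beta_{-i}$, so it is dominant by (7). In either kind of equilibrium, switching to the true curve cannot raise the expected payoff. Taking expectations in (7) gives $\mathbb E\min\{1,|d_i|\}=0$ for every $i$. ∎

## Appendix D: Proofs of Propositions 3 and 4

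*Proof of Proposition 3.* Assumption 1 and $u_i(0)=0$ imply $u_i(x)\ge v_i(x)x+\mu x^2/2$. Hence
$$\Pi_i\ge d_iq_i+\mu q_i^2/2.$$
Setting $d_i=0$ gives the first claim. The first term of (6) is zero if $d_iq_i\le0$, and is at most $\Pi_i$ otherwise. This proves (8). By (1), $\lambda^\top q=\sum_l|\nu_l|F_l\ge0$, with the sum taken over congested lines. Fines are nonnegative and vanish in equilibrium. ∎

*Proof of Proposition 4.* The denominator in (5) is at least $\min\{M,\mu\}$, so $r_i\le\kappa h_i$. Therefore $N\le\sum_ir_i\le\kappa(1+|S|)$ and $N\le\kappa^2\sum_ih_i^2$. Vectors in $\Lambda$ are constant on each bus, which gives $h_i\le1/m_n$ at bus $n$.

For the last claim, use systematic sampling [15]. Place half-open intervals of lengths $\alpha_i\le1$ end to end, and draw $\xi$ uniformly from $[0,1)$. Audit prosumer $i$ if its interval meets $\xi+\mathbb Z$. This has probability $\alpha_i$, and at most $\lceil N\rceil$ intervals are met. ∎

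## Appendix E: Proof of Proposition 5

The constraints defining $Q$ depend only on the component of $q$ in $\Lambda$, and they bound that component. Thus, for some $C<\infty$,
$$Q=\Lambda^\perp+(Q\cap\Lambda),\qquad\|z\|\le C\quad\forall z\in Q\cap\Lambda.\tag{E.1}$$

Since all $F_l>0$ and $I\ge2$, there is $q^0\in Q$ with no zero coordinate. Choose $w\in\Lambda^\perp$ with $w_i\ne0$ whenever $h_i<1$; this excludes only finitely many proper subspaces of $\Lambda^\perp$. For $t>0$, the reports
$$\beta_j^t(x)=M(q_j^0+tw_j-x)$$
clear at $q^0+tw$ with all prices zero. It suffices to prove $\liminf_{t\to\infty}\alpha_i(\beta^t)\ge r_i^2$ for each $i$.

Let prosumer $i$ have true curve $\theta-\mu x$, and let the others report $\beta^t_{-i}$. A true report gives some quantity $x^*$ and the payoff $\mu(x^*)^2/2$. If reporting $\beta_i^t$ gives $\Pi\ge0$ before fines, truthfulness and (8) require
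$$\mu(x^*)^2/2\ge(1-\alpha_i(\beta^t))\Pi-\delta.\tag{E.2}$$

*Case $h_i=1$.* Every vector in $\Lambda^\perp$ has $i$th coordinate zero, so $w_i=0$ and $|x^*|\le C$. Letting $\theta q_i^0\to\infty$ makes $\Pi\to\infty$. Then (E.2) forces $\alpha_i(\beta^t)=1=r_i^2$.

*Case $h_i<1$.* Put $\sigma=Mh_i/(1-h_i)$, so that $r_i=\sigma/(\mu+\sigma)$. Take $\theta=t(\mu+\sigma)w_i$. Then
$$\Pi/t^2\to(\mu+2\sigma)w_i^2/2>0.$$
The truthful dispatch divided by $t$ maximizes, over $Q/t$, the strongly concave quadratic
$$(\mu+\sigma)w_iz_i-\frac\mu2z_i^2-\frac M2\sum_{j\ne i}\big(z_j-w_j-q_j^0/t\big)^2.$$
By (E.1), $Q/t$ contains $\Lambda^\perp$ and lies within distance $C/t$ of it. The maximizers are bounded, and every limit point maximizes the limiting quadratic over $\Lambda^\perp$.

A vector in $\Lambda^\perp$ with $i$th coordinate $\Delta$ has least squared norm $\Delta^2/(1-h_i)$. Apply this to $z-w$ to eliminate the other coordinates. The limiting problem becomes
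$$\max_{z_i}\ (\mu+\sigma)w_iz_i-\frac\mu2z_i^2-\frac\sigma2(z_i-w_i)^2.$$
Hence $x^*/t\to(\mu+2\sigma)w_i/(\mu+\sigma)$. Dividing (E.2) by $t^2$ yields
$$\limsup_{t\to\infty}\,(1-\alpha_i(\beta^t))\le\frac{\mu(\mu+2\sigma)}{(\mu+\sigma)^2}=1-r_i^2.\qquad∎$$

## Appendix F: Proof of Proposition 6

As in [7], the payoffs required by incentives are compared with the available surplus on average over a prior. The additional task is to bound how far audits can lower those payoffs.

Restrict attention to the curves $\mu(\theta_i-x)$, and rescale money so that $\mu=1$. Let $U_i(\theta)\ge0$ be the truthful payoffs, and let $H$ be the orthogonal projector onto $\Lambda^\perp$. The optimal dispatch is the projection of $\theta$ onto $Q$. By (E.1) it equals $H\theta+z$ with $z\in\Lambda$ and $\|z\|\le C$. Nonnegative revenue therefore implies
$$\sum\nolimits_iU_i(\theta)\le\tfrac12\|H\theta\|^2+C\|\theta\|.\tag{F.1}$$

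**Step 1: The budget.** For a prosumer $i$ in a zone of size $m\ge2$, put $\eta=1/m$ and $\rho=1-\eta$. Let $c_i$ be the mean of the other $\theta_j$ in its zone, and let $y=\theta_i-c_i$. Then $(H\theta)_i=\rho y$. Define
$$V_i=\rho y^2/2,\qquad R_i=\max\{V_i-U_i,0\}\le V_i.$$
We have $(H\theta)_i^2/2=\rho V_i$, while $(H\theta)_j=0$ in a zone of size one. Writing $\sum'$ for the sum over prosumers in zones of size at least two, (F.1) gives
$$\sum\nolimits_i'R_i\ge\sum\nolimits_i'\eta V_i-C\|\theta\|.\tag{F.2}$$
Here and below, $\eta$ depends on the zone of $i$.

**Step 2: A chain of misreports.** Let $\theta^{(k)}$ be $\theta$ with $\theta_i$ replaced by $c_i+\rho^ky$. If type $\theta_i$ reports $\theta_i^{(1)}$, its payoff before fines is
$$\begin{aligned}\Pi&=U_i(\theta^{(1)})+\eta y\,q_i(\theta^{(1)})\\&\ge\rho^2V_i(\theta)-R_i(\theta^{(1)})+\eta\rho^2y^2-C|y|\\&=(1-\eta^2)V_i(\theta)-R_i(\theta^{(1)})-C|y|.\end{aligned}$$
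Moreover, $U_i(\theta)\ge(1-\alpha_i(\theta^{(1)}))\Pi-\delta$. This follows from truthfulness and (8) if $\Pi\ge0$, and from $U_i\ge0$ otherwise. Since $(1-\eta^2)V_i=(1+\eta)(\rho y)^2/2$, we obtain
$$R_i(\theta)\le R_i(\theta^{(1)})+\eta^2V_i(\theta)+\frac{1+\eta}2(\rho y)^2\alpha_i(\theta^{(1)})+C|y|+\delta.$$
Apply this $K$ times. Using $R_i(\theta^{(K)})\le\rho^{2K}V_i(\theta)$ and $\eta^2/(1-\rho^2)=\eta/(2-\eta)$,
$$R_i(\theta)\le\Big(\rho^{2K}+\frac\eta{2-\eta}\Big)V_i(\theta)+\frac{1+\eta}2\sum_{k=1}^K(\rho^ky)^2\alpha_i(\theta^{(k)})+K(C|y|+\delta).\tag{F.3}$$

**Step 3: Averaging.** Draw all types independently, with $\theta_j=0$ in zones of size one. In any other zone, let $\theta_j/\tau$ have an even density $\psi$ supported on $[-A,A]$, with variance $s^2$. The density and the scale $\tau$ may depend on the zone. Then $\mathbb EV_i=\tau^2s^2/2$.

For real $c,z$, put $w_k=z\rho^{-k}$ and
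$$J_c(z)=\eta z^2\sum_{k\ge1}\rho^{-k}\psi(c+w_k)=|z|\sum_{k\ge1}|w_k-w_{k-1}|\,\psi(c+w_k).$$
Suppose that $B>0$ and $c_0$ satisfy
$$J_c(z)\le B\psi(c+z)\qquad\text{for all }z\text{ and all }|c|\le c_0,\tag{F.4}$$
and let $\zeta=\Pr(|c_i|>\tau c_0)$.

Condition on $\theta_{-i}$ and put $c=c_i/\tau$. The variable $\rho^ky/\tau$ has density $\rho^{-k}\psi(c+z\rho^{-k})$. If $|c|\le c_0$, the conditional mean of the sum in (F.3) is therefore at most
$$\frac{\tau^2}\eta\int\alpha_i\big(\tau(c+z),\theta_{-i}\big)J_c(z)\,dz\le\frac{\tau^2B}\eta\,\mathbb E[\alpha_i\mid\theta_{-i}].$$
If $|c|>c_0$, use $R_i\le V_i\le2A^2\tau^2$. Altogether,
$$\mathbb ER_i\le\tau^2\Big[\frac{s^2}2\Big(\rho^{2K}+\frac\eta{2-\eta}\Big)+2A^2\zeta+\frac{(1+\eta)B}{2\eta}\mathbb E\alpha_i\Big]+K(2AC\tau+\delta).$$

In each zone choose $\tau^2=2\eta t^2/((1+\eta)B)$, so that every $\mathbb E\alpha_i$ has coefficient $t^2$. The sum of the $\mathbb E\alpha_i$ is at most the audit load. Combine the last display with the expectation of (F.2), divide by $t^2$, and let first $t\to\infty$ and then $K\to\infty$. The audit load is at least $\sum_{n:m_n\ge2}\gamma_n/m_n$, where
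$$\gamma_n=\frac1{(1+\eta)B}\Big[\frac{s^2(1-\eta)}{2-\eta}-4A^2m\zeta\Big]\tag{F.5}$$
is evaluated with the parameters of zone $n$. These parameters can be chosen separately in each zone. We may thus define $\gamma(m)$ as the smaller of $1$ and the supremum of (F.5) over all choices satisfying (F.4).

**Step 4: Two priors.** By symmetry, it suffices to check (F.4) for $z>0$.

First let $\psi$ be uniform on $[-1,1]$ and $c_0=1$, so that $s^2=1/3$ and $\zeta=0$. If $c+z>1$, then $J_c(z)=0$. Otherwise
$$J_c(z)\le z(1-c-z)/2\le(1-c)^2/8\le1/2=\psi(c+z).$$
Thus $B=1$ is valid. Since $\eta\le1/2$,
$$\gamma(m)\ge\frac{1-\eta}{3(1+\eta)(2-\eta)}\ge\frac2{27}.$$

Next fix $\varepsilon\in(0,1)$. Take $A=1/\varepsilon$, $c_0=m^{-1/3}$ and
$$\psi(w)\propto(|w|+\varepsilon)e^{-w^2/2-\varepsilon|w|}\qquad\text{on }[-A,A].$$
This density has finite total variation $L_\psi$ and a positive minimum on its support. Its tail $T(w)=\int_w^A\psi$ satisfies $(w+\varepsilon)T(w)\le\psi(w)$ for $0\le w\le A$, by direct integration.

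Put $w=c+z$. If $w>A$, then $J_c(z)=0$. Otherwise $w\in[-A,A]$, and $J_c(z)/z$ is a Riemann sum for $T(w)$ whose nonzero terms have width at most $2A\eta$. Since $z\le2A$ and $z\le\max\{w,0\}+c_0$,
$$J_c(z)\le zT(w)+4A^2\eta L_\psi\le\psi(w)+c_0+4A^2\eta L_\psi.$$
So (F.4) holds with $B=1+o(1)$ as $m\to\infty$. Hoeffding's inequality gives $\zeta\le2\exp(-(m-1)c_0^2/(2A^2))$, and hence $m\zeta\to0$. The expression (F.5) therefore tends to $s^2/2$.

Finally, dominated convergence shows that, as $\varepsilon\to0$,
$$s^2\to\frac{\int_0^\infty w^3e^{-w^2/2}\,dw}{\int_0^\infty we^{-w^2/2}\,dw}=2.$$
It follows that $\gamma(m)\to1$. ∎
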